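# The Centering Trick for Dimension-Free Conditioning in Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting the mean activity from each unit makes Boltzmann machines easier to train. Montavon and Müller (2012) attributed this to a better conditioned Hessian, but for interacting units the explanation has rested on experiments. We determine when it is correct by analyzing the Fisher information matrix (FIM). For arbitrary weights, the largest eigenvalue of the centered FIM is at most $8\chi^2$, where $\chi$ is the susceptibility maximized over the biases. This bound is tight up to an absolute constant. We then prove that centering and variance scaling give a condition number bounded uniformly in the network size and the biases if and only if the $n\times n$ correlation matrix of the units has the same property. When this criterion fails, no choice of offsets and per-parameter learning rates gives a bounded condition number. When it holds and the units are not saturated, the standard fully connected machine has a condition number of order $n^2$, and offsets estimated from $T$ samples reduce it to order $(1+n/T)^2$. The criterion covers dense random weights at high temperature and ferromagnetic weights up to the critical point.

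## 1 Introduction

Boltzmann machines are among the oldest generative models in machine learning [1], and their deep versions are difficult to train by plain gradient methods [2, 3]. A simple remedy, the *centering trick*, rewrites the energy in terms of the deviations of the units from their means [3–6]. It leaves the family of distributions unchanged, so its effect must come from the geometry of the parameter space.

Montavon and Müller [3] proposed that centering works by improving the condition number of the Hessian. They measured an improvement of more than a hundredfold in a machine with 50 units and zero weights. Melchior et al. [6] observed in small machines that the centered update is closer to the natural gradient, and Grosse and Salakhutdinov [7] interpreted centering as an approximation to it. At zero weights the explanation is elementary, because centered products of independent units are uncorrelated. To our knowledge, it has remained open when the explanation is valid for a large machine whose units interact.

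The difficulty is that the FIM has order $n^2$ rows and consists of correlations among up to four units. Small errors in its entries can add up to large eigenvalues or cancel to produce small ones. The theory of Ising models supplies upper bounds under high-temperature conditions [10–12], and lower bounds on variances when the absolute row sums of the weights are bounded [13]. These conditions are only sufficient. The last one also excludes the usual dense random weights, whose absolute row sums grow like $\sqrt n$.

In this work, we give a necessary and sufficient condition. First, we show that the sharpness left after centering is of the order of the squared susceptibility, with no assumption on the weights (Theorem 3.1). Next, we prove that centering and scaling make the FIM well conditioned for all biases exactly when the correlation matrix of the units is well conditioned for all biases (Theorem 3.2). Under this condition, we find the order of every eigenvalue for arbitrary offsets (Theorem 3.3) and obtain a convergence rate independent of the network size (Theorem 3.5). Finally, for weights of bounded operator norm, we show that the condition is equivalent to bounded susceptibility (Theorem 4.1). In this class, centering removes the ill-conditioning precisely until the susceptibility diverges.

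## 2 Preliminaries

### 2.1 Model architecture

Consider $n\ge2$ units $x\in\{-1,1\}^n$ connected by an arbitrary graph. This includes fully connected, restricted and deep Boltzmann machines. The distribution of all units is

$$
p(x)\propto\exp\Big(\sum_i b_ix_i+\sum_{i<j}W_{ij}x_ix_j\Big), \tag{1}
$$

where $W$ is symmetric and vanishes on the diagonal and outside the edges. For *offsets* $\beta\in[-1,1]^n$, the same distribution can be written as

$$
p(x)\propto\exp\Big(\sum_i c_i(x_i-\beta_i)+\sum_{i<j}W_{ij}(x_i-\beta_i)(x_j-\beta_j)\Big),\qquad c=b+W\beta. \tag{2}
$$

Let $\mu_i=\mathrm E[x_i]$ and $\sigma_i^2=1-\mu_i^2$. Centering is the choice $\beta=\mu$. The standard machine with $\{0,1\}$ units corresponds to $\beta_i=-1$, up to constant rescalings of the two groups of parameters. These rescalings do not affect any order estimate below.

### 2.2 Fisher information matrices

The FIM $F_\beta$ with respect to $(c,W)$, with $\beta$ held fixed, is the covariance matrix of the statistics in Eq. (2). There is one statistic for each unit and one for each edge. We call $F_\mu$ the *centered FIM*. The *standardized FIM* $\hat F$ is the covariance matrix of

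$$
\frac{x_i-\mu_i}{\sigma_i},\qquad \frac{(x_i-\mu_i)(x_j-\mu_j)}{\sigma_i\sigma_j}. \tag{3}
$$

It describes centering combined with learning rates proportional to $\sigma_i^{-2}$ and $(\sigma_i\sigma_j)^{-2}$. At $W=0$, we have $\hat F=I$.

If all units are visible, $F_\beta$ is exactly the Hessian of the negative log-likelihood, whatever the data. If some units are hidden, the Hessian is $F_\beta$ minus an averaged conditional covariance matrix, so $F_\beta$ bounds it from above. In that case, $F_\beta$ is also the metric used for natural gradient training [7–9].

We write $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

### 2.3 Describing the weights through pairwise correlations

Let $C$ be the covariance matrix of $x$, and let $\rho_{ij}=C_{ij}/(\sigma_i\sigma_j)$ be its correlation matrix. Since the biases change during training, we take the worst case over them.

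**Definition 2.1.** *The susceptibility and the correlation condition number of $W$ are*

$$
\chi(W)=\sup_{b\in\mathbb R^n}\lambda_{\max}(C),\qquad \kappa(W)=\sup_{b\in\mathbb R^n}\operatorname{cond}(\rho). \tag{4}
$$

Both quantities involve only pairs of units, and $1\le\chi\le\kappa$.

## 3 Removal of ill-conditioning by centering

### 3.1 Largest eigenvalue

We begin with the sharpness, which limits the learning rate.

**Theorem 3.1.** *For every graph, all weights and all biases,*

$$
\lambda_{\max}(F_\mu)\le 8\chi(W)^2. \tag{5}
$$

*In a fully connected machine, every $W$ also satisfies*

$$
\sup_b\lambda_{\max}(F_\mu)\ge\chi(W)^2/6. \tag{6}
$$

Supplementary Material B contains the proof. The idea is to observe the units through Gaussian noise of variance about $\chi$. Such an observation leaves a constant fraction of the variance of every function unexplained. A centered quadratic function, however, can be estimated from it with a dimension-free error. Its variance must therefore be dimension-free too.

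By Section 2.2, Eq. (5) also bounds the largest Hessian eigenvalue of a centered restricted or deep machine on any data.

### 3.2 Condition number

The following theorem controls both ends of the spectrum.

**Theorem 3.2.** *There is an increasing function $K:[1,\infty)\to[1,\infty)$, independent of $n$ and of the graph, such that for all weights and biases,*

$$
K(\kappa(W))^{-1}\le\lambda_{\min}(\hat F)\le\lambda_{\max}(\hat F)\le K(\kappa(W)). \tag{7}
$$

*Conversely, for all weights, biases and offsets, and every positive diagonal matrix $D$,*

$$
\operatorname{cond}(DF_\beta D)\ge\operatorname{cond}(\rho)^{1/2}. \tag{8}
$$

The proof, given in Supplementary Material C, yields $\log K(\kappa)=O(\kappa^5)$. For any family of weight matrices of growing size, the theorem makes the following statements equivalent:

1. $\kappa(W)$ is bounded.
2. The condition number of $\hat F$ is bounded uniformly over the biases.
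3. Some choice of offsets and per-parameter learning rates, which may depend on $W$ and $b$, makes the condition number bounded uniformly over the biases.

The bounds hold even for units that are almost always off. If no unit is saturated, in the sense that $\sigma_i\ge\sigma_0>0$ for all $i$, scaling is unnecessary. The eigenvalues of $F_\mu$ itself then lie in $[\sigma_0^4/K,K]$.

Eq. (7) also accounts for the observed closeness to the natural gradient [6]. In standardized coordinates, the centered and natural updates are $g$ and $\hat F^{-1}g$, where $g$ is the gradient. Their cosine in the Fisher metric is

$$
\frac{\|g\|^2}{(g^\top\hat Fg)^{1/2}(g^\top\hat F^{-1}g)^{1/2}}\ge\frac1K .
$$

### 3.3 Offsets away from the mean

We next quantify the cost of omitting centering or performing it inaccurately. Put $d=\mu-\beta$, and write $j\sim i$ for neighbors. Define an $n\times n$ matrix $H$ by

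$$
H_{ii}=\sum_{j\sim i}d_j^2,\qquad H_{ij}=d_id_j\quad(i\sim j), \tag{9}
$$

with all other entries zero. In this subsection, $\asymp$ denotes equality up to factors depending only on $\kappa_0$ and $\sigma_0$.

**Theorem 3.3.** *Suppose that $\kappa(W)\le\kappa_0$ and $\sigma_i\ge\sigma_0$ for all $i$. Let $h_1,\dots,h_k$ be the non-zero eigenvalues of $H$, which are positive. The spectrum of $F_\beta$ consists of $k$ pairs*

$$
\lambda_l^+\asymp1+h_l,\qquad \lambda_l^-\asymp(1+h_l)^{-1}\qquad(l=1,\dots,k),
$$

*together with eigenvalues $\asymp1$. Moreover,*

$$
\operatorname{cond}(F_\beta)\asymp\Big(1+\max_i\sum_{j\sim i}(\mu_j-\beta_j)^2\Big)^2. \tag{10}
$$

**Corollary 3.4.** *Under the same assumptions, the following hold.*

*(i) The standard machine on a graph of maximum degree $\Delta\ge1$ has condition number $\asymp\Delta^2$. If it is fully connected, it has $n$ eigenvalues $\asymp n$ and $n$ eigenvalues $\asymp1/n$.*

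*(ii) In a fully connected machine, let $\beta$ be the average of $T$ independent samples from $p$. With probability at least $1-16\kappa_0/(\sigma_0^4n)$,*

$$
\operatorname{cond}(F_\beta)\asymp(1+n/T)^2. \tag{11}
$$

Both statements are proved in Supplementary Material D.1. An error in the offsets creates sharp and flat directions in reciprocal pairs. A number of samples proportional to $n$ is necessary and sufficient to remove them. This is consistent with the empirical advice to average the offsets over many mini-batches when the batches are small [6].

### 3.4 Consequences for gradient descent

Consider a fully visible machine with negative log-likelihood $\mathcal L(b,W)$. Let the data have mean $m\in(-1,1)^n$ and covariance $C^{\rm data}$. At a minimizer of $\mathcal L$, we have $\mu=m$. Gradient descent, linearized there, has contraction factor $(\operatorname{cond}F_\beta-1)/(\operatorname{cond}F_\beta+1)$ at the best constant learning rate. If the minimizer satisfies the assumptions of Theorem 3.3, each constant-factor reduction of the error therefore takes $O(1)$ steps with $\beta=m$. In the standard fully connected machine, it takes order $n^2$ steps.

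A global result holds if the biases are fitted after each weight update. Let $b(W)$ be the unique bias for which $\mu=m$, so that $\sigma_i^2=1-m_i^2$ stays fixed. Put $\bar{\mathcal L}(W)=\mathcal L(b(W),W)=\min_b\mathcal L(b,W)$. Given a set $\mathcal W$ of admissible weights, the centered update on the edges is

$$
W\leftarrow\operatorname{Proj}_{\mathcal W}\Big[\Big(W_{ij}+\eta\,\frac{C^{\rm data}_{ij}-C_{ij}}{\sigma_i^2\sigma_j^2}\Big)_{i\sim j}\Big]. \tag{12}
$$

Here $C$ is evaluated at $(b(W),W)$, and the projection uses the norm $\|A\|_\sigma^2=\sum_{i<j}\sigma_i^2\sigma_j^2A_{ij}^2$.

**Theorem 3.5.** *Suppose that $\mathcal W$ is compact and convex, contains $0$, and satisfies $\kappa(W)\le\kappa_0$ for all $W\in\mathcal W$. Let $K=K(\kappa_0)$ and $\eta=1/K$. For any data with $m\in(-1,1)^n$, the iterates of Eq. (12) started at $W^{(0)}=0$ satisfy*

$$
\bar{\mathcal L}(W^{(t)})-\min_{\mathcal W}\bar{\mathcal L}\le n\,(1-K^{-2})^t. \tag{13}
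$$

See Supplementary Material D.2 for the proof. Accuracy $\varepsilon$ thus requires $O(\log(n/\varepsilon))$ weight updates. This count assumes exact expectations and does not include the $n$-dimensional convex problem of fitting the biases.

## 4 Conditioning and the phase transition

For weights of bounded norm, the criterion of Theorem 3.2 reduces to bounded susceptibility.

**Theorem 4.1.** *There is a function $K'$, increasing in both arguments and independent of $n$ and of the graph, such that*

$$
\chi(W)\le\kappa(W)\le K'(\chi(W),\|W\|). \tag{14}
$$

In particular, $\kappa(W)$ is always finite. Known estimates of the susceptibility now give explicit classes of machines.

**Corollary 4.2.** *The condition number of $\hat F$ is bounded uniformly in $n$ and $b$ in each of the following cases.*

*(i) $\lambda_{\max}(W)-\lambda_{\min}(W)\le1-\varepsilon$ for a fixed $\varepsilon>0$.*

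*(ii) All weights are non-negative, $\|W\|$ is bounded, and $\lambda_{\max}(C)$ is bounded at the single bias $b=0$. Among non-negative weights of bounded norm, this last condition is also necessary.*

Case (i) holds with probability tending to one for independent weights $W_{ij}\sim\mathcal N(0,\sigma_w^2/n)$ with $\sigma_w<1/4$. For a restricted machine with $\{0,1\}$ units, it holds when the largest singular value of the weight matrix stays below a constant smaller than $2$.

Case (ii) reaches the critical point. In the Curie–Weiss machine $W_{ij}=\gamma/n$, the susceptibility has order $1$, $\sqrt n$ and $n$ for $0\le\gamma<1$, $\gamma=1$ and $\gamma>1$, respectively [23]. By Theorem 3.1, the largest centered sharpness over the biases has order $1$, $n$ and $n^2$.

If the absolute row sums are bounded, centering removes the flat directions even beyond the critical point, and the dependence on $\chi$ is polynomial.

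**Theorem 4.3.** *Suppose that $\sum_j|W_{ij}|\le\omega$ for all $i$. Then $\lambda_{\min}(\hat F)\ge e^{-16\omega}/4$ for every bias. If also $\sigma_i\ge\sigma_0$ for all $i$, then*

$$
\operatorname{cond}(F_\mu)\le32\,e^{16\omega}\sigma_0^{-4}\chi(W)^2. \tag{15}
$$

The results of this section are proved in Supplementary Material E.

## 5 Related work

**Centering.** Tang and Sutskever [5] centered the visible units, and Cho et al. [4] introduced the closely related enhanced gradient. The conditioning hypothesis is from [3], and the connection with the natural gradient is from [6, 7]. For feedforward networks, Karakida et al. [21] traced the largest FIM eigenvalues to the mean gradient and reduced them by subtracting a mean over a number of samples proportional to the width. As they do, we isolate the part of the FIM generated by the means and evaluate it through a smaller Gram matrix (Theorem 3.3).

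**Quadratic functions of Ising models.** Concentration of such functions is known under Dobrushin's condition [10, 11]. A Poincaré inequality with constant $C_P$ gives $\lambda_{\max}(F_\mu)\le2\chi C_P$. Such inequalities are available under the spectral condition of [12, 17], or with constants exponential in $\|W\|\int_0^1\chi(tW)\,dt$ [14, 18]. Theorem 3.1 needs neither a norm bound nor information at other temperatures, and it has the optimal dependence on $\chi$. Eldan and Shamir [16] studied general Lipschitz functions under a covariance bound for all biases. On the lower side, Dagan et al. [13] bounded variances by conditioning on subsets of units, assuming bounded absolute row sums. Daskalakis et al. [20] analyzed pseudo-likelihood under that assumption, or under a bounded operator norm together with a modified log-Sobolev inequality. Theorem 3.2 assumes only a condition that is also necessary.

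**Localization.** The fact that a partial observation preserves a fraction of the variance comes from spectral independence and stochastic localization [14, 15]. We reprove the two forms that we need and combine them with explicit estimators, one of which is the Horvitz–Thompson estimator [22]. The decomposition into product measures in Supplementary Material E.2 is the Hubbard–Stratonovich transformation, as used in [17].

## 6 Discussion

Our results separate two sources of ill-conditioning. Non-zero means create a condition number that grows with the square of the degree, and centering removes it. Strong collective correlations create ill-conditioning that no offsets or diagonal preconditioner can remove. Uniformly over the biases, correlations among three or four units cannot make the condition number diverge unless the pairwise correlations already do.

Several questions remain. Our criterion is uniform in $b$, and we do not claim that the correlation matrix at one bias controls the FIM at that bias. We have not optimized the functions $K$ and $K'$. With hidden units, the two-sided bounds concern the FIM of the joint distribution, while the Hessian of the marginal likelihood inherits only the upper bounds. It would also be useful to include the sampling error of Markov chains in Theorem 3.5.

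# Supplementary Materials

## A Notation and basic facts

Write $\tilde x=x-\mu$, and let $W_i$ be the $i$-th row of $W$. The input to unit $i$ and its variance given all other units $x_{-i}$ are

$$
u_i=b_i+W_i\cdot x,\qquad s_i=\operatorname{Var}(x_i\mid x_{-i})=\cosh^{-2}u_i .
$$

A direction in parameter space is a pair $(a,A)$, where $A$ is symmetric and vanishes on the diagonal and outside the edges. Put $|A|^2=\sum_{i<j}A_{ij}^2$ and

$$
f=\sum_ia_i\tilde x_i+\sum_{i<j}A_{ij}\tilde x_i\tilde x_j,\qquad
g_i=\frac{\partial f}{\partial x_i}=a_i+\sum_jA_{ij}\tilde x_j, \tag{S.1}
$$

$$
N=\sum_i\sigma_i^2a_i^2+\sum_{i<j}\sigma_i^2\sigma_j^2A_{ij}^2 .
$$

The quadratic form of $F_\mu$ at $(a,A)$ is $\operatorname{Var}f$. Eq. (7) says that $N/K\le\operatorname{Var}f\le KN$ for all $(a,A)$. For every $\zeta\in\mathbb R^n$,

$$
f(x+\zeta)-f(x)=\sum_i\zeta_ig_i(x)+\sum_{i<j}A_{ij}\zeta_i\zeta_j. \tag{S.2}
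$$

We use three basic facts.

**(A1)** As in any minimal exponential family on a finite set, $b\mapsto\mu$ is a smooth bijection onto the interior of the convex hull of the support, here $(-1,1)^n$. Its Jacobian is $C$, the Hessian of the log-partition function. Hence $\mu$ is $\chi$-Lipschitz in $b$, and $\mathrm E[e^{v\cdot\tilde x}]\le e^{\chi\|v\|^2/2}$. Choosing $\mu=0$ shows that $\chi\ge1$.

**(A2)** Since $\rho$ has unit diagonal, its spectrum lies in $[1/\kappa,\kappa]$. Therefore

$$
\kappa^{-1}\sum_iv_i^2\sigma_i^2\le\operatorname{Var}(v\cdot x)\le\kappa\sum_iv_i^2\sigma_i^2 .
$$

This gives $\chi\le\kappa$. Applied to each $g_i$, it also gives

$$
N/\kappa\le\sum_i\sigma_i^2\,\mathrm E[g_i^2]\le2\kappa N. \tag{S.3}
$$

**(A3)** A *submachine* is a machine on a subset $S$ of the units, with the principal submatrix $W_S$ as its weights and an arbitrary bias. Every conditional law of $x_S$ given $x_{S^c}$ is a submachine. Every submachine is a limit of marginal laws of $x_S$, obtained by adjusting $b_S$ and sending $b_j\to+\infty$ for $j\notin S$. Its covariance and correlation matrices are thus limits of principal submatrices of $C$ and $\rho$. By interlacing, $\chi(W_S)\le\chi(W)$ and $\kappa(W_S)\le\kappa(W)$.

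## B Largest eigenvalue

### B.1 Upper bound

**Lemma B.1.** *Let $h$ be a polynomial on $\mathbb R^n$, let $t>0$, and let $\xi\sim\mathcal N(0,I)$ be independent of $x$. Then*

$$
\operatorname{Var}h(x)\le e^{\chi t}\,\mathrm E\big[(h(x+\xi/\sqrt t)-h(x))^2\big].
$$

*Proof.* Observe $Y_t=tx+B_t$, where $B$ is an independent Brownian motion. Because $\|x\|^2=n$ is constant, the posterior of $x$ at time $t$ is the machine with weights $W$ and bias $b+Y_t$. Denote its moments by a subscript $t$. The filtering equation is

$$
d\,\mathrm E_t[h]=\operatorname{Cov}_t(h,x)\cdot(dY_t-\mathrm E_t[x]\,dt),
$$

where the last factor is the increment of a Brownian motion. Since $\mathrm E[\operatorname{Var}_th]=\mathrm E[h^2]-\mathrm E[(\mathrm E_th)^2]$, Itô's isometry gives

$$
\frac d{dt}\mathrm E[\operatorname{Var}_th]=-\mathrm E\|\operatorname{Cov}_t(h,x)\|^2\ge-\chi\,\mathrm E[\operatorname{Var}_th].
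$$

The inequality holds because $\operatorname{Cov}_t(h,v\cdot x)^2\le\chi\operatorname{Var}_th$ for every unit vector $v$. Thus $\operatorname{Var}h\le e^{\chi t}\mathrm E[\operatorname{Var}_th]$. The expected posterior variance is at most the mean squared error of the estimator $h(Y_t/t)$. ∎

Apply the lemma to $f$. Given $x$, the terms of Eq. (S.2) with $\zeta=\xi/\sqrt t$ are orthogonal. Also, $\sum_i\mathrm E[g_i^2]\le\|a\|^2+2\chi|A|^2$. Hence

$$
\operatorname{Var}f\le e^{\chi t}\Big(\frac{\|a\|^2+2\chi|A|^2}{t}+\frac{|A|^2}{t^2}\Big).
$$

At $t=\sqrt2/\chi$, the right-hand side is at most $3\chi\|a\|^2+8\chi^2|A|^2$. Since $\chi\ge1$, Eq. (5) follows.

### B.2 Lower bound

Let the machine be fully connected, and put $\Lambda=\sup_b\lambda_{\max}(F_\mu)$. Fix a unit vector $v$, and let $X=v\cdot\tilde x$. We have $\tilde x_i^2=\sigma_i^2-2\mu_i\tilde x_i$. Up to a constant, $X^2$ therefore has the form (S.1) with $a_i=-2\mu_iv_i^2$ and $A_{ij}=2v_iv_j$. These coefficients satisfy $\|a\|^2+|A|^2\le4$, so $\operatorname{Var}(X^2)\le4\Lambda$ at every bias.

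Fix $b$, and let $V(t)$ be the variance of $v\cdot x$ at the bias $b+tv$. Its first two derivatives are the third and fourth cumulants, $\operatorname{Cov}(X,X^2)$ and $\operatorname{Var}(X^2)-2V^2$, with $X$ centered at that bias. Thus

$$
(V')^2\le4\Lambda V,\qquad V''\le4\Lambda-2V^2. \tag{S.4}
$$

Since $V(t)\to0$ as $t\to\pm\infty$, it attains a maximum $V_0$ at some $t_0$. We claim that $V_0^2\le6\Lambda$.

This is clear if $V_0\le V_1:=\sqrt{2\Lambda}$. Otherwise, Eq. (S.4) shows that $V$ is concave and decreasing after $t_0$ until it first reaches $V_1$, at a time $t_1$. Multiply the second inequality in Eq. (S.4) by $V'\le0$ and integrate over $[t_0,t_1]$. Together with the first inequality, this gives

$$
2\Lambda V_1\ge\tfrac12V'(t_1)^2\ge\tfrac23(V_0^3-V_1^3)-4\Lambda(V_0-V_1)=\tfrac23V_0^3-4\Lambda V_0+\tfrac83\Lambda V_1 .
$$

Hence $\tfrac23V_0^3\le4\Lambda V_0$, which proves the claim. Taking the supremum of $V(0)\le V_0$ over $b$ and $v$ gives Eq. (6). ∎

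## C Condition number

Throughout this section, $\kappa$ is a finite upper bound on $\kappa(W)$. The constants $r,L_0,L,L_1,U$ below are increasing functions of $\kappa$ alone.

### C.1 Rows of the weight matrix

**Lemma C.1.** *Let $w=\frac12\log\kappa$. Then $|W_{ij}|\le w$ and $\|W_i\|\le r:=2\kappa^{3/2}(1+w^2)$.*

*Proof.* The submachine on $\{i,j\}$ with zero bias has correlation $\tanh W_{ij}$. Its correlation matrix has condition number $e^{2|W_{ij}|}$, so (A3) gives the first claim.

Fix $i$. Choose a bias $b'$ for which the submachine on the other units has mean zero. Let $m(t)$ and $C_t$ be its mean and covariance at the bias $b'+tW_i$. Put $\varphi(t)=W_i\cdot m(t)$, so that $\varphi(0)=0$ and $\varphi'=W_i^\top C_tW_i\ge0$.

In the full machine, use $b'$ on the other units and choose $b_i$ such that $\mu_i=0$. Conditioning on $x_i=\pm1$ corresponds to $t=\pm1$. Therefore

$$
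\varphi(1)\le\varphi(1)-\varphi(-1)=2\operatorname{Cov}(x_i,W_i\cdot x)\le2\sqrt\kappa\,\|W_i\|. \tag{S.5}
$$

Next, $\|m'(t)\|^2=W_i^\top C_t^2W_i\le\kappa\varphi'(t)$. By Cauchy–Schwarz, $\|m(t)\|^2\le\kappa\varphi(1)$ for $0\le t\le1$. On this interval, (A2) gives

$$
\varphi'(t)\ge\kappa^{-1}\sum_jW_{ij}^2(1-m_j(t)^2)\ge\kappa^{-1}\|W_i\|^2-w^2\varphi(1).
$$

Integration yields $\|W_i\|^2\le\kappa(1+w^2)\varphi(1)$. Now use Eq. (S.5). ∎

### C.2 Second moments of affine functions

**Lemma C.2.** *In any submachine, if $\|v\|\le2r$ and $g$ is affine, then $\mathrm E_{b+v}[g^2]\le L\,\mathrm E_b[g^2]$.*

*Proof.* Use a subscript $t$ for the bias $b+tv$, where $0\le t\le1$. For each unit $j$,

$$
\frac d{dt}\operatorname{artanh}\mu_j(t)=\frac{\operatorname{Cov}_t(x_j,v\cdot x)}{\sigma_j(t)^2}
=\tfrac12\big(\mathrm E_t[v\cdot x\mid x_j=1]-\mathrm E_t[v\cdot x\mid x_j=-1]\big).
$$

The two conditional laws of the other units are submachines whose biases differ by a vector of norm at most $2r$. By (A1), their means differ by at most $2\kappa r$. The derivative above is therefore at most $|v_j|+\kappa r\|v\|\le2r(1+\kappa r)$ in absolute value.

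The function $z\mapsto\log\cosh^{-2}z$ is $2$-Lipschitz, so $\sigma_j(t)^2\le e^{4r(1+\kappa r)}\sigma_j(0)^2$. Applying (A2) at both biases gives

$$
\operatorname{Var}_tg\le L_0\operatorname{Var}_0g,\qquad L_0:=\kappa^2e^{4r(1+\kappa r)}.
$$

Moreover, $|\frac d{dt}\mathrm E_tg|=|\operatorname{Cov}_t(g,v\cdot x)|\le2r(\kappa L_0\operatorname{Var}_0g)^{1/2}$. It follows that

$$
\mathrm E_1[g^2]\le L_0\operatorname{Var}_0g+2(\mathrm E_0g)^2+8\kappa r^2L_0\operatorname{Var}_0g .
$$

We may take $L=L_0(2+8\kappa r^2)$. ∎

**Lemma C.3.** *Let $L_1=L^2e^{\kappa r^2}$. In any submachine, every affine function $g$ that does not involve $x_i$ satisfies*

$$
L_1^{-1}\sigma_i^2\,\mathrm E[g^2]\le\mathrm E[s_ig^2]\le\mathrm E[\tilde x_i^2g^2]\le L_1\sigma_i^2\,\mathrm E[g^2].
$$

*Proof.* Assume that $g\ne0$. Let $\pi_\pm=\Pr(x_i=\pm1)$, so that $\sigma_i^2=4\pi_+\pi_-$. Let $p_t$ be the submachine on the other units with bias $b+tW_i$, and let $\mathrm E_t$ be its expectation. The marginal law of these units is $q=\pi_+p_1+\pi_-p_{-1}$. By Lemma C.2, each of $\mathrm E_{-1}[g^2]$, $\mathrm E_0[g^2]$ and $\mathrm E_1[g^2]$ is within a factor $L$ of $\mathrm E[g^2]$.

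The last inequality follows from

$$
\mathrm E[\tilde x_i^2g^2]=\sigma_i^2\big(\pi_-\mathrm E_1[g^2]+\pi_+\mathrm E_{-1}[g^2]\big).
$$

The middle one follows from $\mathrm E[\tilde x_i^2\mid x_{-i}]\ge s_i$.

For the first inequality, Bayes' rule gives $s_i=\sigma_i^2p_1p_{-1}/q^2$. By (A1),

$$
p_1p_{-1}=\frac{p_0^2}{\mathrm E_0[e^{W_i\cdot x}]\,\mathrm E_0[e^{-W_i\cdot x}]}\ge e^{-\chi\|W_i\|^2}p_0^2 .
$$

Cauchy–Schwarz then gives

$$
\mathrm E[s_ig^2]\ge\sigma_i^2e^{-\chi\|W_i\|^2}\sum_{x_{-i}}\frac{g^2p_0^2}{q}\ge\sigma_i^2e^{-\chi\|W_i\|^2}\frac{(\mathrm E_0[g^2])^2}{\mathrm E[g^2]}. \tag{S.6}
$$

The right-hand side is at least $L_1^{-1}\sigma_i^2\mathrm E[g^2]$. ∎

The derivation of Eq. (S.6) uses only $\chi$. We use this fact in Section E.2.

### C.3 Upper bound

Let $O$ contain each unit independently with probability $\alpha$, independently of $x$. Put $V(\alpha)=\mathrm E[\operatorname{Var}(f\mid O,x_O)]$. Revealing one more binary unit $i$ decreases the conditional variance, on average, by $\operatorname{Cov}(f,x_i\mid x_O)^2/\operatorname{Var}(x_i\mid x_O)$. Differentiating the law of $O$ therefore gives

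$$
V'(\alpha)=-\frac1{1-\alpha}\,\mathrm E\sum_{i\notin O}\frac{\operatorname{Cov}(f,x_i\mid x_O)^2}{\operatorname{Var}(x_i\mid x_O)}\ge-\frac{\kappa}{1-\alpha}V(\alpha).
$$

To justify the inequality, work under the conditional law. Let $z$ be the vector of standardized unrevealed units, and put $v=\operatorname{Cov}(f,z)$. The sum is $\|v\|^2$, and $\|v\|^4=\operatorname{Cov}(f,v\cdot z)^2\le\kappa\|v\|^2\operatorname{Var}f$ by (A2) and (A3).

Integration gives $\operatorname{Var}f\le2^\kappa V(1/2)$. At $\alpha=1/2$, let $\epsilon_i=1$ for $i\in O$ and $\epsilon_i=-1$ otherwise. Put $\zeta_i=\epsilon_i\tilde x_i$. For $i\notin O$, we have $x_i+\zeta_i=\mu_i$. Hence $f(x+\zeta)$ depends only on $(O,x_O)$, and its mean squared error as an estimator of $f(x)$ is at least $V(1/2)$.

The $\epsilon_i$ are independent uniform signs, so the terms in Eq. (S.2) are orthogonal. Lemma C.3 and Eq. (S.3) now give

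$$
\operatorname{Var}f\le2^\kappa\Big(\sum_i\mathrm E[\tilde x_i^2g_i^2]+\sum_{i<j}A_{ij}^2\,\mathrm E[\tilde x_i^2\tilde x_j^2]\Big)\le UN,\qquad U:=2^\kappa L_1(2\kappa+1). \tag{S.7}
$$

The same bound holds in every submachine.

### C.4 Lower bound

We condition on all units outside a sparse random set. The linear part of $f$ on this set then dominates its quadratic part.

Let $S$ contain each unit independently with probability $\alpha$. Primes denote moments conditional on $S$ and $x_{S^c}$. Expanding $f$ around the conditional mean gives $f=\text{const}+f_1+f_2$, where

$$
f_1=\sum_{i\in S}\mathrm E'[g_i]\,(x_i-\mu_i'),\qquad f_2=\sum_{i<j;\ i,j\in S}A_{ij}(x_i-\mu_i')(x_j-\mu_j').
$$

Put $Q=\sum_{i<j;\ i,j\in S}A_{ij}^2\sigma_i'^2\sigma_j'^2$. By (A2) and Eq. (S.7), applied to the conditional submachine,

$$
\operatorname{Var}'f\ge\tfrac12\operatorname{Var}'f_1-\operatorname{Var}'f_2\ge\frac1{2\kappa}\sum_{i\in S}\sigma_i'^2(\mathrm E'g_i)^2-UQ .
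$$

Fact (A2) also gives $\sum_{i\in S}\sigma_i'^2\operatorname{Var}'g_i\le2\kappa Q$. The function $s_i$ is the same in the submachine as in the full machine, so Lemma C.3 gives $\sigma_i'^2\mathrm E'[g_i^2]\ge L_1^{-1}\mathrm E'[s_ig_i^2]$. Therefore

$$
\operatorname{Var}'f\ge\frac1{2\kappa L_1}\sum_{i\in S}\mathrm E'[s_ig_i^2]-(U+1)Q. \tag{S.8}
$$

By Lemma C.3 and Eq. (S.3), the sum in Eq. (S.8) has expectation

$$
\alpha\sum_i\mathrm E[s_ig_i^2]\ge\frac{\alpha N}{\kappa L_1}.
$$

To bound $Q$, fix $S$ and distinct $i,j\in S$. Recall that $\tilde x_j$ is centered at the unconditional mean. Lemma C.3 in the submachine gives

$$
\sigma_i'^2\sigma_j'^2\le\sigma_i'^2\,\mathrm E'[\tilde x_j^2]\le L_1\mathrm E'[s_i\tilde x_j^2].
$$

By the same lemma in the full machine, the average of the right-hand side over $x_{S^c}$ is at most $L_1^2\sigma_i^2\sigma_j^2$. Hence $\mathrm E[Q]\le\alpha^2L_1^2N$, and

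$$
\operatorname{Var}f\ge\mathrm E[\operatorname{Var}'f]\ge\Big(\frac{\alpha}{2\kappa^2L_1^2}-(U+1)L_1^2\alpha^2\Big)N .
$$

Choose $\alpha=1/(4\kappa^2L_1^4(U+1))$. Then $\operatorname{Var}f\ge N/K$ with

$$
K(\kappa)=16\kappa^4L_1^6(U+1).
$$

Since $K\ge U$, this proves Eq. (7). The estimate $\log K=O(\kappa^5)$ follows from $r^2=O(\kappa^4)$.

### C.5 Converse

For any offsets, the bias block of $DF_\beta D$ has the form $D_0\rho D_0$ with $D_0$ positive and diagonal. Let $k$ be its condition number. By interlacing, $k\le\operatorname{cond}(DF_\beta D)$. The diagonal of this block is $D_0^2$, so $\operatorname{cond}(D_0^2)\le k$. Consequently $\operatorname{cond}(\rho)\le k\operatorname{cond}(D_0^2)\le k^2$. This gives Eq. (8) and completes the proof of Theorem 3.2. ∎

## D Offsets and gradient descent

### D.1 Proofs of Theorem 3.3 and Corollary 3.4

Substitute $x_i-\beta_i=\tilde x_i+d_i$. The quadratic form of $F_\beta$ at $(a,A)$ is then that of $F_\mu$ at $(a+Ad,A)$. By Theorem 3.2, it lies between $\sigma_0^4/K$ and $K$ times

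$$
\|a+Ad\|^2+|A|^2. \tag{S.9}
$$

By the Courant–Fischer principle, the ordered eigenvalues of the two forms obey the same comparison.

Let $B$ be the linear map $A\mapsto Ad$. Its column for the edge $\{i,j\}$ is $d_je_i+d_ie_j$, so $BB^\top=H$. In singular vector coordinates for $B$, the form (S.9) splits into an identity block and the $k$ blocks

$$
\begin{pmatrix}1&\sqrt{h_l}\\ \sqrt{h_l}&1+h_l\end{pmatrix}.
$$

Each has determinant one, and its larger eigenvalue lies in $[1+h_l,2+h_l]$. Finally,

$$
v^\top Hv=\sum_{i<j;\ i\sim j}(d_jv_i+d_iv_j)^2\le2\sum_iH_{ii}v_i^2 ,
$$

so $\max_iH_{ii}\le\|H\|\le2\max_iH_{ii}$. This proves Theorem 3.3.

For Corollary 3.4(i), we have $\sigma_0^2/2\le d_j=1+\mu_j\le2$, so $\max_iH_{ii}\asymp\Delta$. In the fully connected case,

$$
H=\|d\|^2I+dd^\top-2\operatorname{diag}(d_i^2).
$$

All its eigenvalues are non-negative and lie between $\|d\|^2-8$ and $2\|d\|^2$, where $\|d\|^2\asymp n$. The claim follows.

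For (ii), let $x(1),\dots,x(T)$ be the samples. Then

$$
T^2\|d\|^2=\sum_t\|\tilde x(t)\|^2+2\sum_{t<t'}\tilde x(t)\cdot\tilde x(t').
$$

Its mean is $T\operatorname{tr}C\in[\sigma_0^2Tn,Tn]$, and the summands are pairwise uncorrelated. We have $\operatorname{Var}\|\tilde x\|^2=4\operatorname{Var}(\mu\cdot x)\le4\chi n$. Each inner product has variance $\operatorname{tr}C^2\le\chi n$. The total variance is therefore at most $4T^2\chi n$.

By Chebyshev's inequality, $T^2\|d\|^2$ differs from its mean by at most half of that mean with probability at least $1-16\chi/(\sigma_0^4n)$. On this event, $\|d\|^2\asymp n/T$. Since $\|d\|^2-4\le\max_iH_{ii}\le\|d\|^2$, Eq. (10) gives Eq. (11). ∎

### D.2 Proof of Theorem 3.5

Use the coordinates $(c,W)$ with offsets $m$. At $(b(W),W)$, the Hessian of $\mathcal L$ in these coordinates is $F_\mu$. The gradient of $\bar{\mathcal L}$ has entries $C_{ij}-C^{\rm data}_{ij}$. Its Hessian is the Schur complement of the bias block, whose quadratic form is $A\mapsto\min_a\operatorname{Var}f$. By Theorem 3.2, this form lies between $\|A\|_\sigma^2/K$ and $K\|A\|_\sigma^2$ throughout $\mathcal W$.

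The next iterate $W^+$ minimizes

$$
\bar{\mathcal L}(W)+\langle\nabla\bar{\mathcal L}(W),V-W\rangle+\tfrac K2\|V-W\|_\sigma^2
$$

over $V\in\mathcal W$. The two Hessian bounds therefore imply, for every $V\in\mathcal W$,

$$
\bar{\mathcal L}(W^+)\le\bar{\mathcal L}(V)+\tfrac12(K-K^{-1})\|V-W\|_\sigma^2 .
$$

Let $W^*$ be the minimizer over $\mathcal W$. Take $V=W+\tau(W^*-W)$ with $\tau=K^{-2}$. Strong convexity gives

$$
\bar{\mathcal L}(V)\le(1-\tau)\bar{\mathcal L}(W)+\tau\bar{\mathcal L}(W^*)-\frac{\tau(1-\tau)}{2K}\|W^*-W\|_\sigma^2 .
$$

The quadratic terms in the last two displays cancel, so each step multiplies the excess loss by at most $1-\tau$. Finally, $\bar{\mathcal L}\ge0$ and $\bar{\mathcal L}(0)\le\mathcal L(0,0)=n\log2$. ∎

## E Bounded weights

In Sections E.1 and E.2, let $\|W\|\le R$. We bound both ends of the spectrum of $\rho$ in terms of $\chi$ and $R$ alone. Together with (A2), this proves Theorem 4.1.

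### E.1 Largest eigenvalue of the correlation matrix

Reversing the signs of some units preserves $\chi$, $\|W\|$ and the spectrum of $\rho$. We may therefore assume that $\mu_i\le0$ for all $i$. Put

$$
y_i=\tfrac12(1+x_i),\qquad \pi_i=\mathrm E[y_i],\qquad Z_i=(1-y_i)e^{2u_i}.
$$

Then $\pi_i\le1/2$ and $2\pi_i\le\sigma_i^2$. We have $\mathrm E[y_i-Z_i\mid x_{-i}]=0$ and $(y_i-Z_i)y_i=y_i$. Hence $\operatorname{Cov}(y_i-Z_i,a\cdot y)=a_i\pi_i$ for every vector $a$. Multiplying by $a_i$ and summing gives

$$
\operatorname{Var}(a\cdot y)=\sum_ia_i^2\pi_i+\operatorname{Cov}(a\cdot Z,a\cdot y).
$$

A covariance is at most the average of the two variances, so

$$
\operatorname{Var}(a\cdot y)\le\sum_ia_i^2\sigma_i^2+\operatorname{Var}(a\cdot Z). \tag{S.10}
$$

We bound the last term by Lemma B.1 with $t=1/\chi$. Extend $Z_i$ to the polynomial

$$
Z_i(x)=\tfrac12(1-x_i)\,e^{2b_i}\prod_{j\ne i}(\cosh2W_{ij}+x_j\sinh2W_{ij}).
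$$

Fix $x\in\{-1,1\}^n$, and let $\zeta\sim\mathcal N(0,\chi I)$. For a matrix $G$, put $\Pi_i(G)=\prod_j(1+G_{ij}\zeta_j)-1$. Define $M_{ij}=e^{-2W_{ij}x_j}\sinh2W_{ij}$, and note that $M_{ii}=0$. Direct substitution gives

$$
Z_i(x+\zeta)-Z_i(x)=e^{2u_i}\big[(\tfrac32-y_i)\,\Pi_i(M)-\tfrac12\Pi_i(M+I)\big]. \tag{S.11}
$$

For any $G$ and $v$, orthogonality of the multilinear monomials in $\zeta$ gives

$$
\begin{aligned}
\mathrm E_\zeta\Big(\sum_iv_i\Pi_i(G)\Big)^2
&=\sum_{S\ne\emptyset}\chi^{|S|}\Big(\sum_iv_i\prod_{j\in S}G_{ij}\Big)^2\\
&\le\sum_{k\ge1}\frac{\chi^k}{k!}\Big\|(G^\top)^{\otimes k}\sum_iv_ie_i^{\otimes k}\Big\|^2\le e^{\chi\|G\|^2}\|v\|^2 .
\end{aligned} \tag{S.12}
$$

Since $M_{ij}=\frac12x_j(1-e^{-4W_{ij}x_j})$, we have $|M_{ij}-2W_{ij}|\le4e^{4R}W_{ij}^2$. Every row and column of $(W_{ij}^2)$ has sum at most $R^2$. Schur's test therefore gives $\|M\|\le\nu:=2R+4R^2e^{4R}$. Combining Lemma B.1 with Eqs. (S.11) and (S.12), we obtain

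$$
\operatorname{Var}(a\cdot Z)\le4e^{1+\chi(\nu+1)^2}\sum_ia_i^2\,\mathrm E[e^{4u_i}]. \tag{S.13}
$$

It remains to compare $\mathrm E[e^{4u_i}]$ with $\sigma_i^2$. The event $x_i=-1$ has probability at least $1/2$, and $\operatorname{Var}u_i\le\chi R^2$. Conditioning on this event thus changes the mean of $u_i$ by at most $\sqrt{2\chi}R$. By Jensen's inequality,

$$
\pi_i=\mathrm E[Z_i]\ge\tfrac12\exp\big(2\mathrm E[u_i]-2\sqrt{2\chi}R\big).
$$

Using (A1) and $4\pi_i^2\le\sigma_i^2$, we find

$$
\mathrm E[e^{4u_i}]\le e^{4\mathrm E[u_i]+8\chi R^2}\le e^{4\sqrt{2\chi}R+8\chi R^2}\sigma_i^2 .
$$

Eqs. (S.10) and (S.13) now bound $\operatorname{Var}(a\cdot x)=4\operatorname{Var}(a\cdot y)$ by $\sum_ia_i^2\sigma_i^2$ times an increasing function of $\chi$ and $R$.

### E.2 Smallest eigenvalue of the correlation matrix

Observe $Y=(W+RI)^{1/2}x+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $x$. The quadratic term of the likelihood cancels the interactions. Given $Y$, the units are therefore independent, with biases

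$$
z_i=b_i+\big((W+RI)^{1/2}Y\big)_i=u_i+Rx_i+\gamma_i. \tag{S.14}
$$

Here $\gamma=(W+RI)^{1/2}\xi$ is independent of $x$, and each $\gamma_i$ has law $\mathcal N(0,R)$. The conditional variances $v_i=\cosh^{-2}z_i$ satisfy $v_i\ge s_ie^{-2R-2|\gamma_i|}$.

Jensen's inequality gives $\mathrm E[e^{-2|\gamma_i|}]\ge e^{-2\sqrt R}$. Eq. (S.6) with $g=1$ gives $\mathrm E[s_i]\ge e^{-\chi R^2}\sigma_i^2$. Hence

$$
\operatorname{Var}(a\cdot x)\ge\sum_ia_i^2\,\mathrm E[v_i]\ge e^{-2R-2\sqrt R-\chi R^2}\sum_ia_i^2\sigma_i^2 .
$$

This completes the proof of Theorem 4.1. ∎

### E.3 Proof of Corollary 4.2

For (i), we use the Poincaré inequality of [12]. If $0\preceq J\prec I$ and $p(x)\propto\exp(\frac12x^\top Jx+b\cdot x)$, then for every $b$ and every function $h$,

$$
(1-\|J\|)\operatorname{Var}h\le\sum_i\mathrm E[\operatorname{Var}(h\mid x_{-i})].
$$

Taking $J=W-\lambda_{\min}(W)I$ and linear $h$ gives $\chi\le1/\varepsilon$. Since $\operatorname{tr}W=0$, we also have $\|W\|\le1$. Theorems 4.1 and 3.2 now apply.

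For (ii), we use two correlation inequalities for non-negative weights. At every bias, $C_{ij}\ge0$ by the FKG inequality. By [19], $C_{ij}$ is at most its value at $b=0$. The largest eigenvalue of a non-negative matrix is monotone in its entries, so $\chi(W)$ equals $\lambda_{\max}(C)$ at $b=0$. Sufficiency follows as in (i). Necessity follows from Eq. (8) and $\kappa\ge\chi$. ∎

### E.4 Proof of Theorem 4.3

Since $\|W\|\le\omega$, we may use Eq. (S.14) with $R=\omega$. The input $u_i$ lies in $[b_i-\omega,b_i+\omega]$. So does $\operatorname{artanh}\mu_i$, because $\mu_i=\mathrm E[\tanh u_i]$. Thus $|z_i-\operatorname{artanh}\mu_i|\le3\omega+|\gamma_i|$, and

$$
\mathrm E[1/v_i]\le\sigma_i^{-2}e^{6\omega}\,\mathrm E[e^{2|\gamma_i|}]\le2e^{8\omega}\sigma_i^{-2}.
$$

Conditional independence gives

$$
\operatorname{Var}f\ge\mathrm E[\operatorname{Var}(f\mid Y)]=\sum_i\mathrm E\big[v_i\,(\mathrm E[g_i\mid Y])^2\big]+\sum_{i<j}A_{ij}^2\,\mathrm E[v_iv_j].
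$$

Since $\mathrm E[g_i]=a_i$, Cauchy–Schwarz bounds the $i$-th term of the first sum from below by $a_i^2/\mathrm E[1/v_i]$. Hölder's inequality gives $\mathrm E[v_iv_j]\,\mathrm E[1/v_i]\,\mathrm E[1/v_j]\ge1$. Therefore $\operatorname{Var}f\ge e^{-16\omega}N/4$, which is the first claim.

If $\sigma_i\ge\sigma_0$ for all $i$, then $N\ge\sigma_0^4(\|a\|^2+|A|^2)$. Combining this with Eq. (5) gives Eq. (15). ∎
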